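# Polynomial-Time Posterior Sampling for Bayesian Quadratic Networks up to Extensive Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian learning of a two-layer quadratic network with $d$ inputs and $r<d$ hidden units requires sampling from a posterior that is not log-concave. Point estimation is known to be tractable from $O(dr)$ examples, but to our knowledge no efficient sampler was known at this sample size. We give a polynomial-time sampler, accurate in total variation, for widths up to $(1-\eta)d$. For Gaussian inputs, constant label noise and $r\gtrsim\log d$, it succeeds whenever the number of examples satisfies $m\ge Cdr$ or $m\le cdr$. Only a constant-factor window around the number of weights is left open. The sampler also applies to Bayesian matrix sensing with any operator having a small restricted isometry constant. There an inverse noise variance of order $d$ suffices, whereas the guarantee of Moitra and Risteski requires order $r^8d^3$. The method is a convex relaxation that is tight for sampling: clipping the residual makes the posterior log-concave while changing it very little.

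## 1. Introduction

### 1.1. Problem setup

Posterior samples are the basis of Bayesian prediction and uncertainty quantification, but for neural networks they are rarely known to be computable. A standard test case is the two-layer quadratic network

$$f_W(x)=\frac1{\sqrt r}\sum_{j=1}^r\langle w_j,x\rangle^2,\qquad W=(w_1,\dots,w_r)\in\mathbb R^{d\times r}.$$

The true weights $W_\star$ are drawn from the prior, which has i.i.d. $N(0,1/d)$ entries. We observe

$$x_i\sim N(0,I_d),\qquad Y_i=f_{W_\star}(x_i)+\sigma\xi_i,\qquad i=1,\dots,m, \tag{1.1}$$

where $\xi_i\sim N(0,1)$, and $W_\star$, the $x_i$ and the $\xi_i$ are independent. The noiseless labels have variance of order one.

With $X_\star=W_\star W_\star^\top$, this is an instance of Bayesian matrix sensing,

$$y=\mathcal A(X_\star)+e,\qquad e\sim N(0,\nu^2I_m), \tag{1.2}$$

where $\mathcal A$ is a linear map on symmetric matrices. For the network,

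$$[\mathcal A(X)]_i=\frac{x_i^\top Xx_i}{\sqrt m},\qquad y_i=\sqrt{\frac rm}\,Y_i,\qquad \nu=\sigma\sqrt{\frac rm}. \tag{1.3}$$

The task is to sample from

$$\pi(W)\propto\exp\Big(-\frac1{2\nu^2}\|\mathcal A(WW^\top)-y\|_2^2-\frac d2\|W\|_F^2\Big). \tag{1.4}$$

For $r\ge d+1$, the matrix $WW^\top$ has a log-concave prior density, and its posterior is log-concave too. For $r<d$ it lies on a nonconvex manifold. Moreover, when $m\asymp dr$ and $\sigma\asymp1$, the posterior does not shrink to a point, so large-sample Gaussian approximations do not apply. We therefore ask:

*Can the posterior (1.4) be sampled in polynomial time when the number of examples is proportional to the number of weights, even if the width is proportional to the dimension?*

### 1.2. Related work

Convex programs recover a rank-$r$ matrix from $O(dr)$ quadratic measurements [6, 10]. For $r\asymp d$ and $m\asymp d^2$, Maillard et al. [14] derived the limiting Bayes-optimal error of quadratic networks and a message-passing estimator; see [23] for rigorous asymptotics and [15] for gradient flow. Numerical evidence in [14] suggests that gradient descent samples the posterior when there is no noise. These works do not provide a sampler with a guarantee.

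The closest sampling result is due to Moitra and Risteski [18, Theorem 5]. They prove that Langevin dynamics mixes for (1.2) under the restricted isometry property (RIP). When the singular values of $W_\star$ are of order one, they require

$$\nu^{-2}\gtrsim r^8\big(d\log m\,\log(1/\varepsilon)\big)^3 .$$

The signal already dominates the noise in operator norm when $\nu^{-2}\gtrsim d$. Also, the operator (1.3) does not satisfy the RIP.

Montanari and Wu [19] sample spiked matrix posteriors by diffusion methods, with guarantees in normalized Wasserstein distance. McDonald and Barron [16] treat networks with general smooth activations, under a different prior and scaling. At fixed temperature they need a number of weights quadratic in $m$. Nickl and Wang [20] use log-concave surrogate posteriors for nonlinear inverse problems. We also use a surrogate. Theirs agrees with the posterior on a convex region where the latter is already log-concave, while ours needs no such region.

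Three other ideas that we use come from earlier work. Stöger and Zhu [21] showed that operator-norm control of the residual yields the optimal rank dependence for factorized gradient descent. Our bound on the number of active constraints adapts arguments for the Lasso [3] and its matrix version [17]. Finally, we use the Nishimori identity [24], by which a posterior draw has the same joint law with the data as the truth.

**Table 1.** Sufficient conditions for polynomial-time sampling. Logarithms are omitted in the first row. In the last row $\sigma\asymp1$ and $r\gtrsim\log(1/\varepsilon)$.

| Result | Measurements | Prior and truth | Condition |
|---|---|---|---|
| [18] | RIP | flat prior, fixed truth | $\nu^{-2}\gtrsim r^8d^3$ |
| Theorem 3.2 | RIP | truth drawn from Gaussian prior | $\nu^{-2}\ge Cd$ or $\nu^{-2}\le cd$ |
| Theorem 3.1 | quadratic network | truth drawn from Gaussian prior | $m\ge Cdr$ or $m\le cdr$ |

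### 1.3. Our contributions

We answer the question affirmatively outside a window of sample sizes. The window has constant multiplicative width when $\sigma\gtrsim1$ and $r\gtrsim\log(1/\varepsilon)$. The guarantee is nonasymptotic and holds in total variation.

For RIP operators we remove the rank from the noise condition and lower the power of $d$ from three to one. In contrast with [18], we assume that the truth is drawn from the prior, we need a smaller RIP constant, and our algorithm is not Langevin dynamics.

### 1.4. Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\lambda_r(X)$ for the $r$-th largest eigenvalue. For symmetric $M$, the sum of the $\min(k,d)$ largest singular values is

$$\|M\|_{(k)}=\max\{\langle M,Z\rangle: Z=Z^\top,\ \operatorname{rank}Z\le k,\ \|Z\|\le1\}.$$

The adjoint of $\mathcal A$ is $\mathcal A^*$, and $\|\mathcal A\|$ is its norm from $\|\cdot\|_F$ to $\|\cdot\|_2$. The symbol $\lesssim$ hides an absolute constant in all lemmas and proofs.

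### 1.5. Organization

Section 2 describes the sampler and Section 3 states the theorems. Section 4 derives them from a sequence of lemmas, and Section 5 lists what remains open. The lemmas are proved in Appendix A, using standard results collected in Appendix B.

## 2. Sampling with a Clipped Likelihood

For a closed convex set $\mathcal Z\subset\mathbb R^m$, define

$$H_{\mathcal Z}(v)=\max_{z\in\mathcal Z}\Big\{\langle z,v\rangle-\frac12\|z\|_2^2\Big\}.$$

This is a multivariate form of Huber's loss [8]. The maximizer is the Euclidean projection of $v$ onto $\mathcal Z$, and it equals $\nabla H_{\mathcal Z}(v)$. In particular, $H_{\mathcal Z}(v)=\frac12\|v\|_2^2$ for $v\in\mathcal Z$. We replace the squared loss by $H_{\mathcal Z}$ in one of two ways.

**Weak data.** Let $K_0=\{W:\|W\|\le3\}$ and $\mathcal Z_0=\{z:\|\mathcal A^*z\|\le\nu^2d/2\}$. Set

$$\Psi_0(W)=\nu^{-2}H_{\mathcal Z_0}\big(\mathcal A(WW^\top)-y\big)+\frac d2\|W\|_F^2. \tag{2.1}$$

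**Strong data.** We first compute a spectral estimate $\widehat X$ of $X_\star$. For the network we use a variant of the estimate in [11],

$$\widehat X=\frac1{2m}\sum_{i=1}^m(\sqrt r\,Y_i-r)(x_ix_i^\top-I). \tag{2.2}$$

For an RIP operator we use

$$\widehat X=\mathcal A^*y-\frac rd\big(\mathcal A^*\mathcal A(I)-I\big). \tag{2.3}$$

Write all matrices in an eigenbasis of $\widehat X$, ordered by decreasing eigenvalue, with blocks of sizes $r$ and $d-r$. A positive semidefinite rank-$r$ matrix with invertible leading block equals $\Phi(\theta)$ for a unique $\theta$, where

$$\theta=\begin{pmatrix}A&B^\top\\B&0\end{pmatrix},\qquad \Phi(\theta)=\begin{pmatrix}A&B^\top\\B&BA^{-1}B^\top\end{pmatrix},\qquad A\succ0 .$$

To express the prior in these coordinates, split $W$ into row blocks $W_1,W_2$. The Wishart matrix $A=W_1W_1^\top$ has density proportional to $(\det A)^{-1/2}e^{-d\operatorname{tr}A/2}$. Given $W_1$, the rows of $B=W_2W_1^\top$ are i.i.d. $N(0,A/d)$. Hence, in every orthonormal basis, the prior density of $\theta$ is proportional to $e^{-P(\theta)}$, where

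$$P(\theta)=\frac d2\operatorname{tr}\Phi(\theta)+\frac{d-r+1}2\log\det A.$$

Put $v(\theta)=\mathcal A(\Phi(\theta))-y$. The basis is determined by the data, so the posterior density of $\theta$ is proportional to $\exp(-\|v(\theta)\|_2^2/(2\nu^2)-P(\theta))$.

With parameters $\rho,\tau,\zeta,\beta$ and a vector $b$ specified in Section 4, let

$$K_1=\{\theta:\|A-\widehat X_{11}\|\le\rho,\ \|B\|\le\rho\},$$

$$\mathcal Z_1=\{z:\|(\mathcal A^*z)_{22}\|\le\tau,\ \|z\|_\infty\le\zeta,\ |\langle b,z\rangle|\le\beta\},$$

$$\Psi_1(\theta)=\nu^{-2}H_{\mathcal Z_1}(v(\theta))+P(\theta). \tag{2.4}$$

> **Algorithm 1. Clipped posterior sampling**
>
> **Input:** $\mathcal A,y,\nu,r$, an accuracy $\varepsilon$, and a mode $j\in\{0,1\}$.
>
> **Initialization:** If $j=1$, compute $\widehat X$ and its eigenbasis.
>
> **Sampling:** Run the log-concave sampler of Lemma B.1 on $e^{-\Psi_j}\mathbf 1_{K_j}$ with accuracy $\varepsilon/2$.
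>
> **Output:** If $j=0$, return the sample. If $j=1$, factor $\Phi(\theta)=UU^\top$ with $U\in\mathbb R^{d\times r}$ and return $UO$, where $O$ is Haar distributed on $O(r)$.

If $\Psi_1$ is undefined somewhere on $K_1$, or the sampler exceeds its time bound, the algorithm returns $0$. Evaluating $H_{\mathcal Z_j}$ is a convex program with a separation oracle given by an eigenvalue computation. The ellipsoid method solves it in time polynomial in the input size and the number of accurate digits.

## 3. Main result

Let $\widehat\pi$ be the law of the output of Algorithm 1 given the data.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $1\le r\le(1-\eta)d$, $\sigma>0$ and $e^{-cd}\le\varepsilon\le1/d$. In the network model (1.1), assume one of the conditions*

$$\text{(a)}\quad m\ge Cd\big((1+\sigma^2)r+\log(1/\varepsilon)\big),\qquad\qquad \text{(b)}\quad m+d\log(1/\varepsilon)\le c\,\sigma^2dr .$$

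*Run Algorithm 1 in mode $1$ in case (a) and in mode $0$ in case (b). Then*

$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon,$$

*where the expectation is over the data. The running time is polynomial in the input size, $1/\sigma$ and $\log(1/\varepsilon)$.*

**Theorem 3.2.** *For every $\eta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $1\le r\le(1-\eta)d$ and $e^{-cd}\le\varepsilon\le1/d$. Let $\mathcal A$ be any fixed operator such that*

$$(1-c)\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le(1+c)\|Z\|_F^2\quad\text{for all symmetric }Z\text{ of rank at most }6r. \tag{3.1}$$

*In the model (1.2), assume $\nu^2d\le c$ (mode $1$) or $\nu^2d\ge C$ (mode $0$). Then $\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon$, and the running time is polynomial in the input size, $1/\nu$ and $\log(1/\varepsilon)$.*

**Remark 3.3.** The network has $dr-r(r-1)/2$ identifiable parameters. By the capacity formula for the Gaussian channel, each example carries at most $\frac12\log(1+6/\sigma^2)$ nats about them. For $\sigma\gtrsim1$ and $r\gtrsim\log(1/\varepsilon)$, condition (a) therefore has the order needed to acquire a constant amount of information per parameter. When $r\asymp d$ and $\sigma\asymp1$, it reads $m\ge Cd^2$, which is the scaling studied in [14].

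## 4. Proof of the main result

Quadratic measurements violate the RIP because a few of them can be very large, and because all of them contain the trace. The following property allows for both effects.

**Definition 4.1 (Robust RIP).** Let $k\ge1$ and $s\ge0$ be integers, $\|b\|_2\le1$ and $0<a\le1\le L$. Put

$$\omega(u)=\max\big\{\sqrt{s/k}\,\|u\|_\infty,\ |\langle b,u\rangle|\big\}.$$

The operator $\mathcal A$ has the *robust RIP* with parameters $(k,s,b,a,L)$ if

$$\|\mathcal A(Z)-w-tb\|_2^2\ge a\|Z\|_F^2 \tag{4.1}$$

for all symmetric $Z$ of rank at most $3k$, all $2s$-sparse $w$ and all $t\in\mathbb R$, and if

$$\|\mathcal A^*u\|_{(k)}\le L\sqrt k\,\|u\|_2+Lk\,\omega(u)\qquad\text{for all }u\in\mathbb R^m. \tag{4.2}$$

Condition (3.1) with $c\le1/2$ implies the robust RIP with parameters $(2r,0,0,\frac12,2)$.

**Lemma 4.2.** *For every $m$, the operator (1.3) satisfies $\|\mathcal A\|\le9d$ with probability at least $1-e^{-d}$. There are absolute constants $c_1,a,L$ such that, if $m\ge d/c_1$, then with probability at least $1-2e^{-d}$ it has the robust RIP with*

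$$k=\lfloor c_1m/d\rfloor,\qquad s=d,\qquad b=m^{-1/2}(1,\dots,1)^\top .$$

*Proof.* See Appendix A.1.

Given the robust RIP parameters, the algorithm uses

$$\lambda=\frac{\eta^2}{16},\qquad\tau=\frac{a\lambda}8,\qquad\beta=\frac\tau{8L},\qquad\zeta=\beta\sqrt{\frac ks},\qquad\rho=\frac\tau{500L^2},$$

with $\zeta=\infty$ if $s=0$. The last two constraints defining $\mathcal Z_1$ then say that $\omega(z)\le\beta$.

### 4.1. The main idea of the proof

The Hessian of $\frac12\|v(\theta)\|_2^2$ is a positive Gauss–Newton term plus a curvature term of size $\|(\mathcal A^*v)_{22}\|/\lambda$. At a posterior draw the residual is distributed as the noise, so $\|\mathcal A^*v\|$ is of order $\nu\sqrt d$. However, the set where $\|\mathcal A^*v\|$ is small need not be convex. A uniform RIP bound over a Frobenius ball containing the posterior mass loses a factor $\sqrt r$.

Clipping bounds the curvature term everywhere, but it creates two difficulties. It could flatten the Gauss–Newton term. It also raises the density where it is active, so the surrogate could put most of its mass there. The proof has three steps.

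1. The part of the residual removed by clipping consists of a low-rank term, a sparse term and a multiple of $b$. By (4.1), these cannot cancel the Gauss–Newton term (Section 4.2).
2. The posterior has very little mass near the boundary of the unclipped region. A log-concave measure has no bottleneck, so the surrogate has little mass beyond that boundary (Section 4.3).
3. The required properties of posterior draws are checked on the truth, which is independent of the measurements and the noise (Section 4.4).

### 4.2. Convexity of the surrogate

Let $G_y$ be the set of positive semidefinite matrices $X$ of rank $r$ such that

$$\lambda_r(X)\ge\lambda,\quad\|X-\widehat X\|\le\rho,\quad\|\mathcal A^*(\mathcal A(X)-y)\|\le\frac\tau2,\quad\omega(\mathcal A(X)-y)\le\frac\beta2 .$$

**Lemma 4.3.** *Suppose $G_y\neq\emptyset$. Then $G_y\subset\Phi(K_1)$. On $K_1$ we have $A\succeq\frac\lambda2I$, and $\Phi$ is $2$-Lipschitz in Frobenius norm. For $\theta,\theta'\in K_1$ we have $\|\Phi(\theta')-\Phi(\theta)\|\le5\rho$. The remainder*

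$$R=\Phi(\theta')-\Phi(\theta)-D\Phi(\theta)[\theta'-\theta]$$

*is positive semidefinite, vanishes outside the $(2,2)$ block, and satisfies $\operatorname{tr}R\le\frac2\lambda\|\theta'-\theta\|_F^2$.*

*Proof.* See Appendix A.2.

The next lemma is the key step.

**Lemma 4.4.** *Suppose that $\mathcal A$ has the robust RIP with $k\ge2r$ and that $G_y\ne\emptyset$. Let $\theta\in K_1$, and let $z$ be the projection of $v(\theta)$ onto $\mathcal Z_1$. Then $\|\mathcal A^*z\|_{(k)}<k\tau$, and*

$$v(\theta)-z=\mathcal A(S)+w+tb,$$

*where $S$ is symmetric, has rank at most $k$ and vanishes outside the $(2,2)$ block, $w$ is $s$-sparse, and $t\in\mathbb R$.*

*Proof.* See Appendix A.3.

**Lemma 4.5.** *For every $\mathcal A$ and $y$, the function $\Psi_0$ is convex and $6d\sqrt r$-Lipschitz on $K_0$. If the assumptions of Lemma 4.4 hold and*

$$\nu^2d\le a\lambda^2/4, \tag{4.3}$$

*then $\Psi_1$ is convex on $K_1$, with Lipschitz constant at most $2\sqrt d\,k\tau/\nu^2+2d^{3/2}/\lambda$.*

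*Proof.* See Appendix A.4.

### 4.3. Tightness of the surrogate

**Lemma 4.6.** *Let $\mu$ be a probability measure on a Euclidean space, and let $\widetilde\mu$ have a log-concave probability density on a convex body $K$. Let $J:K\to\mathbb R$ satisfy $\operatorname{Lip}(J)\operatorname{diam}(K)\le\Gamma$. Suppose that the restrictions of $\mu$ and $\widetilde\mu$ to $\{J\le1\}$ are positive multiples of each other, and that $\mu(\{x\in K:J(x)\le\frac12\})\ge1-\delta$. Then*

$$\mathrm{TV}(\mu,\widetilde\mu)\le2(1+\Gamma)\delta .$$

*Proof.* See Appendix A.5.

This gives an error bound for a fixed operator.

**Lemma 4.7.** *Fix $\mathcal A$, and set*

$$\Gamma_0=\frac{72\sqrt r\,\|\mathcal A\|^2}{\nu^2d},\qquad\Gamma_1=\sqrt r\,\|\mathcal A\|\big(\|\mathcal A\|+1+\sqrt s\big),$$

$$p_0=\mathbb P\big(\|W_\star\|>3\ \text{ or }\ \|\mathcal A^*e\|>\nu^2d/4\big),\qquad p_1=\mathbb P(X_\star\notin G_y).$$

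*In mode $1$, assume the robust RIP with $k\ge2r$ and (4.3). In mode $0$, assume nothing. Then in mode $j$,*

$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le\frac\varepsilon2+2(1+\Gamma_j)p_j .$$

*Proof.* See Appendix A.6.

It remains to estimate $p_0$ and $p_1$.

**Lemma 4.8.** *Let $r\le d$, $d\ge2$ and $e^{-d/8}\le\varepsilon\le1/d$. Put $h=\log(m/\varepsilon^4)$. Each of the following statements holds with probability $1-O(\varepsilon^4)$.*

*(i) In the network model, $\|\mathcal A^*e\|\lesssim\nu\sqrt d\,\sqrt{1+dh/m}$.*

*(ii) In the network model, suppose $m\ge d/c_1$ and $\gamma:=d((1+\sigma^2)r+h)/m\le1$. With the parameters of Lemma 4.2 and the estimate (2.2),*

$$\|\mathcal A^*e\|+\omega(e)+\|\widehat X-X_\star\|\lesssim\sqrt\gamma .$$

*(iii) Under (3.1) with $c\le1/2$, we have $\|\mathcal A^*e\|\le8\nu\sqrt d$, and the estimate (2.3) satisfies $\|\widehat X-X_\star\|\le24c+8\nu\sqrt d$.*

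*Proof.* See Appendix A.7.

### 4.4. Proof of Theorems 3.1 and 3.2

Take $c\le\eta^2/128$. The assumptions give $d\ge2$ and $\log d\le cd$. By decreasing $c$, we may therefore assume that $d$ exceeds any given constant. Since $1-\sqrt{r/d}\ge\eta/2$, Lemma B.3(ii) shows that

$$\lambda_r(X_\star)\ge\lambda\quad\text{and}\quad\|W_\star\|\le3 \tag{4.4}$$

except with probability $e^{-\eta^2d/32}+e^{-d/2}\le2\varepsilon^4$. Since $d\le1/\varepsilon$, we also have

$$h\le\log(m/d)+5\log(1/\varepsilon). \tag{4.5}$$

*Theorem 3.1(a).* By (4.5), taking $C$ large makes $\gamma$ as small as we wish and ensures $k\ge2r$. Since $\nu^2d\le\gamma$, condition (4.3) holds. The parameters $\tau,\beta,\rho$ depend only on $\eta$. Thus Lemma 4.8(ii) and (4.4) give $X_\star\in G_y$ with probability $1-O(\varepsilon^4)$.

*Theorem 3.1(b).* By (4.5),

$$m+dh\le2m+5d\log(1/\varepsilon)\le5c\,\sigma^2dr .$$

Hence $1+dh/m\le5c\,\nu^2d$. For small $c$ this gives $\nu^2d\ge1$, and Lemma 4.8(i) gives $\|\mathcal A^*e\|\le\nu^2d/4$ with probability $1-O(\varepsilon^4)$.

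In both cases, the required conclusions of Lemma 4.2 hold except with probability $3e^{-d}$, and they imply $\Gamma_j\lesssim d^{5/2}$. Apply Lemma 4.7 conditionally on the inputs and average. For large $d$,

$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le3e^{-d}+\frac\varepsilon2+O(d^{5/2}\varepsilon^4)\le\varepsilon .$$

*Theorem 3.2.* Use the parameters $(2r,0,0,\frac12,2)$, so that $\omega=0$. Decomposing a matrix into rank-one terms gives $\|\mathcal A\|\le\sqrt{2d}$. If $\nu^2d\le c$ and $c$ is small, then (4.3) holds, and Lemma 4.8(iii) with (4.4) gives $p_1=O(\varepsilon^4)$. If $\nu^2d\ge1024$, the same results give $p_0=O(\varepsilon^4)$. In either case $\Gamma_j\lesssim d^{3/2}$, and Lemma 4.7 gives the claim.

*Running time.* Each $K_j$ lies between two known concentric Frobenius balls whose radii have ratio at most $\sqrt{3r}$. The larger radius is at most $3\sqrt r$. The time bounds follow from Lemmas 4.5 and B.1. ∎

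## 5. Discussions

We have shown that, in two regimes, the posterior of a quadratic network is close in total variation to an explicit measure that is log-concave in suitable coordinates. The following questions remain open.

- **The intermediate window.** Theorem 3.1 says nothing between conditions (a) and (b), and this window widens as $\sigma\to0$. For $r=1$ and $\sigma=0$, message passing needs more examples than are statistically necessary [1]. Part of the window may therefore be hard, but we prove no lower bound.
- **Local dynamics.** Each evaluation of the surrogate solves a semidefinite program, so the polynomial running time is large. We do not know whether Langevin dynamics on (1.4) succeeds under the same conditions.
- **Other models.** We assume that the truth is drawn from the prior. Misspecified priors, other activations, and widths $r\le d$ with $r/d\to1$ are not covered.

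## Appendix A. Proofs of supporting lemmas in Section 4

### A.1. Proof of Lemma 4.2

**Norm bound.** We have $\|\mathcal A\|^2\le F^4/m$, where $F=(\sum_i\|x_i\|_2^4)^{1/4}$. The function $F$ is $1$-Lipschitz, and $\mathbb EF\le(3md^2)^{1/4}$. By Gaussian concentration,

$$F\le\mathbb EF+\sqrt{2d}\le3m^{1/4}\sqrt d$$

with probability at least $1-e^{-d}$. This gives $\|\mathcal A\|\le9d$.

**Proof of (4.1).** We use the small-ball method [9]. If $\|Z\|_F=1$, then $x^\top Zx-t$ has variance $2$. By Lemma B.4(i), there is an absolute $c_0\in(0,1]$ such that

$$\mathbb P(|x^\top Zx-t|\ge c_0)\ge\tfrac34\quad\text{for all such }Z\text{ and all }t.$$

A matrix of rank at most $3k$ can be written as $UV^\top$ with $U,V\in\mathbb R^{d\times3k}$. By Lemma B.4(ii), the sets $\{x:|x^\top UV^\top x-t|\ge c_0\}$ form a class of VC dimension $O(kd)$.

Recall that $kd\le c_1m$, and take $c_1\le1/32$ small enough. By Lemma B.4(iii), with probability at least $1-e^{-m/32}\ge1-e^{-d}$, every empirical frequency in this class is within $1/4$ of its mean. On this event, for every $t$ and every unit-norm $Z$ of rank at most $3k$, at least $m/2$ indices satisfy $|x_i^\top Zx_i-t|\ge c_0$. At most $2d\le m/4$ of them lie in the support of $w$. Thus (4.1) holds with $a=c_0^2/4$.

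**Proof of (4.2).** Let $q(M)_i=x_i^\top Mx_i-\operatorname{tr}M$, and define the norm

$$\|u\|_\circ=\sqrt{km}\,\|u\|_2+m\|u\|_\infty .$$

Let $\mathcal M$ be the set of symmetric matrices of rank at most $k$ and operator norm at most $1$. Put

$$\Sigma=\sup\{|\langle u,q(M)\rangle|:\|u\|_\circ\le1,\ M\in\mathcal M\}.$$

The unit ball of $\|\cdot\|_\circ$ has a $1/8$-net of size at most $17^m$. The set $\mathcal M$ has a $1/8$-net in operator norm of size $e^{O(kd)}$. To see this, write $M=UV^\top$ with $d\times k$ contractions and apply the volume bound to each factor.

The difference between $M\in\mathcal M$ and its net point has rank at most $2k$, so it is a sum of two elements of $\frac18\mathcal M$. Hence $\Sigma$ is at most the maximum over the two nets plus $\frac38\Sigma$.

For a fixed pair $(u,M)$, diagonalizing $M$ and applying Lemma B.3(i) gives

$$|\langle u,q(M)\rangle|\le2\sqrt{tk}\,\|u\|_2+2t\|u\|_\infty$$

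except with probability $2e^{-t}$. Take $t$ to be a large multiple of $m$. A union bound shows that $\Sigma\lesssim1$ with probability at least $1-e^{-m}$.

Since $\mathcal A(M)=q(M)/\sqrt m+(\operatorname{tr}M)b$ and $|\operatorname{tr}M|\le k$, we obtain

$$\|\mathcal A^*u\|_{(k)}\lesssim\sqrt k\,\|u\|_2+\sqrt m\,\|u\|_\infty+k|\langle b,u\rangle| .$$

Finally, $k\ge c_1m/(2d)$ gives $\sqrt m\lesssim k\sqrt{s/k}$. This proves (4.2). ∎

### A.2. Proof of Lemma 4.3

Let $X\in G_y$. Weyl's inequality gives $\widehat X_{11}\succeq(\lambda-\rho)I$. Since $\rho\le\lambda/4000$, on $K_1$ we have

$$A\succeq\tfrac\lambda2I,\qquad\|BA^{-1}\|\le\tfrac14,\qquad\|BA^{-1}B^\top\|\le\tfrac\rho4 .$$

Since $\widehat X_{21}=0$, the blocks of $X$ define a point of $K_1$. As $X$ has rank $r$, it is the image of this point under $\Phi$. Bounding the blocks separately gives

$$\|\Phi(\theta')-\Phi(\theta)\|\le2\rho+2\rho+\rho/2\le5\rho .$$

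Write $E=BA^{-1}$, $\Delta_A=A'-A$ and $\Delta_B=B'-B$, so that $\|\theta'-\theta\|_F^2=\|\Delta_A\|_F^2+2\|\Delta_B\|_F^2$. The only nonlinear block of $\Phi$ has derivative

$$\Delta_BE^\top+E\Delta_B^\top-E\Delta_AE^\top .$$

Its Frobenius norm is at most $\|\theta'-\theta\|_F$, which proves the Lipschitz bound. Expanding both sides verifies the identity

$$R_{22}=(B'-EA')\,(A')^{-1}(B'-EA')^\top .$$

Thus $R\succeq0$. Moreover, $B'-EA'=\Delta_B-E\Delta_A$ has Frobenius norm at most $\|\theta'-\theta\|_F$, and $\|(A')^{-1}\|\le2/\lambda$. This gives the trace bound. ∎

### A.3. Proof of Lemma 4.4

Fix $X_0\in G_y$, and put

$$v_0=\mathcal A(X_0)-y,\qquad u=z-v_0,\qquad D=\Phi(\theta)-X_0 .$$

Then $v_0\in\frac12\mathcal Z_1$, so $\omega(u)\le2\beta$. By (4.2),

$$\|\mathcal A^*u\|_{(k)}\le L\sqrt k\,\|u\|_2+k\tau/4. \tag{A.1}$$

**Bounding $u$.** Since $z$ is a projection and $v_0\in\mathcal Z_1$, we have $\langle v(\theta)-z,u\rangle\ge0$. Also $v(\theta)-v_0=\mathcal A(D)$, where $\operatorname{rank}D\le2r\le k$ and $\|D\|\le5\rho$. Therefore

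$$\|u\|_2^2\le\langle\mathcal A^*u,D\rangle\le5\rho\big(L\sqrt k\,\|u\|_2+k\tau/4\big).$$

We claim that

$$\|u\|_2<\frac{\tau\sqrt k}{16L}=\frac{\beta\sqrt k}2. \tag{A.2}$$

Otherwise $k\tau/4\le4L\sqrt k\,\|u\|_2$. The preceding inequality then gives $\|u\|_2\le25\rho L\sqrt k=\tau\sqrt k/(20L)$, a contradiction.

**Counting active constraints.** By (A.1), (A.2) and $\|\mathcal A^*v_0\|\le\tau/2$,

$$\|\mathcal A^*z\|_{(k)}\le\frac{k\tau}{16}+\frac{k\tau}4+\frac{k\tau}2<k\tau .$$

Passing to a principal block does not increase $\|\cdot\|_{(k)}$. Hence $(\mathcal A^*z)_{22}$ has fewer than $k$ eigenvalues of modulus $\tau$.

If $s>0$, every index with $|z_i|=\zeta$ has $|u_i|\ge\zeta/2$. By (A.2), there are fewer than $\beta^2k/\zeta^2=s$ such indices. If $s=0$, there is no coordinate constraint.

**The decomposition.** The vector $v(\theta)-z$ lies in the normal cone of $\mathcal Z_1$ at $z$. All constraints are strict at the origin, so this cone is the sum of the normal cones of the three constraints.

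The first constraint contributes $\mathcal A(S)$, where $S$ is supported on the $(2,2)$ block and its range lies in the sum of the eigenspaces of $(\mathcal A^*z)_{22}$ for $\pm\tau$. The second contributes a vector supported on $\{i:|z_i|=\zeta\}$. The third contributes a multiple of $b$. The counts above complete the proof. ∎

### A.4. Proof of Lemma 4.5

**Mode 0.** The function $\Psi_0$ is the maximum over $z\in\mathcal Z_0$ of

$$\Big\langle\nu^{-2}\mathcal A^*z+\frac d2I,\ WW^\top\Big\rangle-\nu^{-2}\Big(\langle z,y\rangle+\frac12\|z\|_2^2\Big).$$

The first matrix in the inner product lies between $0$ and $dI$. Each of these functions is therefore convex and $6d\sqrt r$-Lipschitz on $K_0$, and so is their maximum.

**Mode 1.** Let $\theta,\theta'\in K_1$ and $\Delta=\theta'-\theta$. Let $z,z'$ be the projections of $v=v(\theta)$ and $v'=v(\theta')$. By Lemma 4.4,

$$z'-z=\mathcal A(Z)-(w'-w)-(t'-t)b,\qquad Z=\Phi(\theta')-\Phi(\theta)-S'+S .$$

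The matrix $Z$ has rank at most $3k$ and agrees with $\Delta$ outside the $(2,2)$ block. Thus (4.1) gives

$$\|z'-z\|_2^2\ge a\|Z\|_F^2\ge a\|\Delta\|_F^2. \tag{A.3}$$

The objective defining $H_{\mathcal Z_1}(v')$ is $1$-strongly concave and is maximized over $\mathcal Z_1$ at $z'$. Comparing with its value at $z$ yields

$$H_{\mathcal Z_1}(v')\ge H_{\mathcal Z_1}(v)+\langle z,v'-v\rangle+\tfrac12\|z'-z\|_2^2 .$$

Let $g(\theta)=H_{\mathcal Z_1}(v(\theta))$, so that $\nabla g(\theta)=D\Phi(\theta)^*\mathcal A^*z$. By Lemma 4.3, (A.3) and $\|(\mathcal A^*z)_{22}\|\le\tau$,

$$g(\theta')-g(\theta)-\langle\nabla g(\theta),\Delta\rangle\ge\langle\mathcal A^*z,R\rangle+\frac a2\|\Delta\|_F^2\ge\Big(\frac a2-\frac{2\tau}\lambda\Big)\|\Delta\|_F^2=\frac a4\|\Delta\|_F^2 .$$

The function $\operatorname{tr}\Phi$ is convex because $R\succeq0$. The Hessian of $\log\det A$ is at least $-4/\lambda^2$ on $K_1$. Hence

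$$P(\theta')-P(\theta)-\langle\nabla P(\theta),\Delta\rangle\ge-\frac d{\lambda^2}\|\Delta\|_F^2 .$$

Under (4.3), these inequalities show that $\Psi_1=\nu^{-2}g+P$ is convex.

The Lipschitz bound follows from $\|D\Phi\|\le2$, $\|\mathcal A^*z\|_F\le\sqrt d\,k\tau$ and $\|A^{-1}\|_F\le2\sqrt d/\lambda$. ∎

### A.5. Proof of Lemma 4.6

We may assume $\delta<1/2$. Partition $K$ into

$$S_1=\{J\le\tfrac12\},\qquad S_2=\{J>1\},\qquad S_3=\{\tfrac12<J\le1\}.$$

The distance between $S_1$ and $S_2$ is at least $1/(2\operatorname{Lip}J)$. Lemma B.2 therefore gives

$$\widetilde\mu(S_1)\,\widetilde\mu(S_2)\le\Gamma\,\widetilde\mu(S_3).$$

The two measures are proportional on $S_1\cup S_3$, so

$$\frac{\widetilde\mu(S_3)}{\widetilde\mu(S_1)}=\frac{\mu(S_3)}{\mu(S_1)}\le2\delta .$$

Hence $\widetilde\mu(S_2)\le2\Gamma\delta$. The measures have the same conditional law on $S_1\cup S_3$. This law is within $\delta$ of $\mu$ and within $2\Gamma\delta$ of $\widetilde\mu$ in total variation. ∎

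### A.6. Proof of Lemma 4.7

**Mode 1.** Let $\delta(y)=\mathbb P(X_\star\notin G_y\mid y)$, so that $\mathbb E\,\delta(y)=p_1$. It suffices to prove

$$\mathrm{TV}(\widehat\pi,\pi)\le\varepsilon/2+2(1+\Gamma_1)\delta(y).$$

This is trivial if $G_y$ is empty, since then $\delta(y)=1$. Otherwise $\widetilde\mu\propto e^{-\Psi_1}\mathbf 1_{K_1}$ is log-concave by Lemma 4.5. Let $\mu$ be the posterior of $\theta$, and set

$$J(\theta)=\max\big\{\|(\mathcal A^*v(\theta))_{22}\|/\tau,\ \omega(v(\theta))/\beta\big\}.$$

On $\{J\le1\}$ the residual lies in $\mathcal Z_1$, so $\mu$ and $\widetilde\mu$ are proportional there. By Lemma 4.3, each element of $G_y$ corresponds to a point of $K_1$ with $J\le\frac12$. Moreover,

$$\operatorname{diam}K_1\le4\sqrt r\,\rho,\qquad\operatorname{Lip}J\le\frac{2\|\mathcal A\|}\tau\big(\|\mathcal A\|+8L(1+\sqrt s)\big).$$

The product of these bounds is at most $\Gamma_1$. Lemma 4.6 now bounds $\mathrm{TV}(\mu,\widetilde\mu)$, and the sampler adds at most $\varepsilon/2$.

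Finally, $\pi$ is invariant under $W\mapsto WO$ for $O\in O(r)$. The output step therefore maps $\mu$ to $\pi$, and it cannot increase total variation.

**Mode 0.** Apply the same argument with $\mu=\pi$, $K=K_0$ and

$$J(W)=\frac2{\nu^2d}\big\|\mathcal A^*(\mathcal A(WW^\top)-y)\big\| .$$

Here $\operatorname{diam}K_0\le6\sqrt r$ and $\operatorname{Lip}J\le12\|\mathcal A\|^2/(\nu^2d)$. The expected posterior mass outside $\{W\in K_0:J(W)\le\frac12\}$ is $p_0$. ∎

### A.7. Proof of Lemma 4.8

For any vector $u$ independent of the inputs, Lemma B.3(i) with $t=4d$ and Lemma B.3(iii) give

$$\Big\|\sum_iu_i(x_ix_i^\top-I)\Big\|\lesssim\sqrt d\,\|u\|_2+d\|u\|_\infty \tag{A.4}$$

except with probability $2e^{-d}$. Gaussian tail bounds give, with probability $1-O(\varepsilon^4)$,

$$\|\xi\|_2\le\sqrt m+\sqrt{2h},\qquad\|\xi\|_\infty\le\sqrt{2h},\qquad\Big|\sum_i\xi_i\Big|\le\sqrt{2md}. \tag{A.5}$$

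**Proof of (i).** We have $\mathcal A^*e=\nu m^{-1/2}\sum_i\xi_ix_ix_i^\top$. Apply (A.4) and (A.5).

**Proof of (ii).** Here $dh\le m$ and $\nu\sqrt d\le\sqrt\gamma$. Part (i) bounds $\|\mathcal A^*e\|$. Since $\sqrt{s/k}\lesssim d/\sqrt m$, (A.5) gives $\omega(e)\lesssim\nu\sqrt d$.

To bound the error of $\widehat X$, write $\sqrt r\,Y_i-r=q_i+u_i$, where

$$q_i=x_i^\top X_\star x_i-\operatorname{tr}X_\star,\qquad u_i=\operatorname{tr}X_\star-r+\sigma\sqrt r\,\xi_i .$$

By Lemma B.3, we have $\|X_\star\|\le9$ and $|\operatorname{tr}X_\star-r|\le4\sqrt r$ with probability $1-O(\varepsilon^4)$. Condition on such an $X_\star$. By (A.4) and (A.5), the terms $u_i$ contribute $O(\sqrt\gamma)$ to $\widehat X$ in operator norm.

Let $Q=18(\sqrt{rh}+h)$. Lemma B.3(i) gives $\mathbb P(|q_i|>Q)\le2e^{-h}$. Except with probability $2\varepsilon^4$, we may therefore replace every $q_i$ by $\bar q_i=q_i\mathbf 1\{|q_i|\le Q\}$.

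Fix a unit vector $w$ and put $g_i=\langle w,x_i\rangle^2-1$. Then

$$\mathbb E\,q_ig_i=2w^\top X_\star w,\qquad\|q_i\|_{L^4}\lesssim\sqrt r,\qquad\|g_i\|_{L^p}\lesssim p .$$

By Hölder's inequality, truncation changes this expectation by $O(\sqrt r\,e^{-h/2})=O(\sqrt{r/m})$. For $p\ge2$,

$$\mathbb E|\bar q_ig_i|^p\le Q^{p-2}\|q_i\|_{L^4}^2\|g_i\|_{L^{2p}}^p .$$

Thus Lemma B.3(iv) applies with $V\lesssim r$ and $M\lesssim Q$. Except with probability $2e^{-4d}$,

$$\Big|\frac1m\sum_i\bar q_ig_i-2w^\top X_\star w\Big|\lesssim\sqrt{\frac{rd}m}+\frac{Qd}m\lesssim\sqrt\gamma .$$

A union bound over the net of Lemma B.3(iii) completes the proof of (ii).

**Proof of (iii).** For a unit vector $w$, the variable $w^\top(\mathcal A^*e)w$ is centered Gaussian with variance at most $2\nu^2$. Its modulus exceeds $4\nu\sqrt d$ with probability at most $2e^{-4d}$. Lemma B.3(iii) gives the first claim.

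Let $\mathcal E=\mathcal A^*\mathcal A-\mathrm{Id}$. Since $\mathbb EX_\star=\frac rdI$,

$$\widehat X-X_\star=\mathcal E(X_\star-\mathbb EX_\star)+\mathcal A^*e .$$

Put $M=\mathcal E(ww^\top)$. Polarizing (3.1) gives $|\langle M,Z\rangle|\le c\|Z\|_F$ for all symmetric $Z$ of rank at most $r$. Hence $\|M\|\le c$ and $\|M\|_F\le c\sqrt{d/r}$. By Lemma B.3(i), except with probability $2e^{-4d}$,

$$|\langle M,X_\star-\mathbb EX_\star\rangle|\le\frac2d\big(\sqrt{4dr}\,\|M\|_F+4d\|M\|\big)\le12c .$$

Since $\mathcal E$ is self-adjoint, the net bound gives $\|\mathcal E(X_\star-\mathbb EX_\star)\|\le24c$ except with probability $2e^{-d}$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1** ([13]; see [2] for inexact function values). *Let $K\subset\mathbb R^n$ be a convex body with a membership oracle, lying between two known concentric balls of radii $r_0\le R_0$. Let $\Psi$ be convex and $M$-Lipschitz on $K$, and computable to any precision in time polynomial in the number of digits. Then the density proportional to $e^{-\Psi}\mathbf 1_K$ can be sampled within total variation $\varepsilon$ in time polynomial in $n$, $R_0/r_0$, $MR_0$, $\log(1/\varepsilon)$ and the cost of the oracles.*

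**Lemma B.2** ([12]). *Let $\mu$ have a log-concave density on a convex body $K$. For every measurable partition $K=S_1\cup S_2\cup S_3$,*

$$\mu(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}{\operatorname{diam}K}\min\{\mu(S_1),\mu(S_2)\}.$$

**Lemma B.3** ([4, 22]). *Let $t>0$.*

*(i) For independent standard Gaussians $g_j$ and a fixed real vector $\alpha$,*

$$\mathbb P\Big(\Big|\sum_j\alpha_j(g_j^2-1)\Big|>2\sqrt t\,\|\alpha\|_2+2t\|\alpha\|_\infty\Big)\le2e^{-t}.$$

*(ii) For $r\le d$, each of the bounds $\sigma_{\min}(W_\star)\ge1-\sqrt{r/d}-t$ and $\|W_\star\|\le1+\sqrt{r/d}+t$ fails with probability at most $e^{-dt^2/2}$.*

*(iii) There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|M\|\le2\max_{w\in\mathcal N}|w^\top Mw|$ for every symmetric $d\times d$ matrix $M$.*

*(iv) Let $Z_1,\dots,Z_m$ be i.i.d. with $\mathbb E|Z_1|^p\le\frac{p!}2VM^{p-2}$ for all integers $p\ge2$. Their average is within $\sqrt{2Vt/m}+Mt/m$ of $\mathbb EZ_1$ with probability at least $1-2e^{-t}$.*

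**Lemma B.4.**

*(i) [5] If $p$ is a nonzero polynomial of degree at most two and $x$ is standard Gaussian, then $\mathbb P(|p(x)|\le t\|p(x)\|_{L^2})\lesssim\sqrt t$.*

*(ii) [7] A class of sets defined by a fixed Boolean combination of a bounded number of polynomial inequalities of bounded degree, with $n$ real parameters, has VC dimension $O(n)$.*

*(iii) [4, 22] For a class of VC dimension $n$ and $m$ i.i.d. points, with probability at least $1-e^{-2mt^2}$, all empirical frequencies are within $O(\sqrt{n/m})+t$ of their means.*
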